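# BEST ARM IDENTIFICATION WITH ADVERSARIAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the cost-aware adversarial best arm identification problem of Ivkin et al. (2021), the adversary chooses the learning curves, but each arm has one fixed price per query. We ask what happens when the adversary also chooses how prices change during training. For every collection of cost curves we determine the exact minimax budget, and attain it with a rule that looks only at money already spent. When $n$ arms have prices between $1$ and $\kappa$, the optimal overhead is $\gamma\,(\ln(1+n/\gamma)+O(1))$. Here $\gamma$ solves $(1-1/\gamma)e^{1/\gamma}=1-1/\kappa$ and grows like $\sqrt{\kappa/2}$. By comparison, fixed prices in the same range give overhead $O(\log(\kappa n))$, while changing prices force Cost-Aware Sequential Halving to pay $\Omega(\kappa\log n)$ for $\kappa\le n$. The same constant $\gamma$ is optimal for Gaussian arms. In the adversarial setting it can be attained without knowing $\kappa$.

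## 1 INTRODUCTION

Multi-fidelity hyperparameter optimization (HPO) trains many configurations (configs) for a short time and continues only the promising ones (Jamieson & Talwalkar, 2016; Li et al., 2018). Ivkin et al. (2021) added a cost $c_i$ per unit of training to this model. Their benchmark is $\sum_i c_im_i$, where $m_i$ is the fidelity from which config $i$ stays below the best one. Their algorithm, Cost-Aware Sequential Halving (CASH), needs a budget that exceeds this benchmark by a logarithmic factor. We call such a factor the *overhead*. The cost of an epoch, however, often changes during a run. Images are enlarged (Tan & Le, 2021) and layers are unfrozen (Howard & Ruder, 2018), on schedules that are themselves hyperparameters. How large is the overhead if the cost curves are as adversarial as the learning curves?

If prices vary by a factor $\kappa$, ignoring the variation loses at most a factor $\kappa$. One might instead hope to lose almost nothing, since the benchmark pays the same prices as the player. We show that the true factor is about $\sqrt{\kappa/2}$. We first give an algorithm, Sunk-Cost Rejects (Algorithm 1), that is exactly minimax optimal for every collection of cost curves (Corollary 2.5). We then compute its worst case, with a sharp leading constant for every $\kappa$ (Theorem 2.8). Reaching this order takes about $\sqrt\kappa\log n$ rungs, so no fixed expansion factor makes CASH optimal (Theorem 2.9). Finally, we carry the sharp constant over to the stochastic multi-armed bandit (MAB) problem (Theorem 3.1) and to a player who does not know $\kappa$ (Theorem 4.1). We know of no earlier guarantee for best arm identification with adversarial cost curves.

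```
Input: number of configs n, capacity h ≥ 0
A = {1, ..., n}
for t = 1, 2, ... do
    Query every config in A once
    while |A| ≥ 2 and the total spent so far on the configs in A exceeds h do
        Remove from A the config with the lowest estimate (ties by index)
    end
    if |A| = 1 then return the config in A
end
```

Algorithm 1: Sunk-Cost Rejects

## 2 SUNK-COST REJECTS

A player faces $n\ge2$ configs. Before play, an adversary fixes estimates $\hat\mu_i(t)$ and costs $c_i(t)>0$ for every config $i$ and integer $t\ge1$. The $t$-th query to config $i$ costs $c_i(t)$ and reveals both numbers. A query that would exceed the budget reveals nothing and ends the querying. Write $C_i(t)=\sum_{s\le t}c_i(s)$, interpolated linearly between integers, and assume $C_i(t)\to\infty$. The player must output the best config $i^*$, whose estimates are eventually strictly larger than all others.

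**Definition 2.1.** *For $i\ne i^*$, let $\ell_i$ be the last $t$ with $\hat\mu_i(t)\ge\hat\mu_{i^*}(t)$, or $0$ if there is none. Let $\ell_{i^*}=\max_{i\neq i^*}\ell_i$. The hardness of the instance is $H=\sum_iC_i(\ell_i)$.*

In the notation of Ivkin et al. (2021), $\ell_i=m_i-1$. For constant costs, $H$ is therefore their benchmark less one query per config.

Algorithm 1 rejects the worst survivor whenever the money sunk into the survivors exceeds a capacity $h$. The next definition describes the schedules it can produce.

**Definition 2.2.** *The load of a vector $x$ of $n$ nonnegative integers is $V(t)=\sum_{i:x_i\ge t}C_i(t)$. The vector is $h$-admissible if its largest entry occurs at least twice and $V(t)\le h$ for all $t>0$. Let*
$$\Psi(h)=\max\Big\{\sum_iC_i(x_i+1): x\text{ is }h\text{-admissible}\Big\}.$$

Since $V(t)\le V(\lceil t\rceil)$, it suffices to check integer $t$. We start with the lower bound.

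**Lemma 2.3.** *Fix the cost curves. Suppose an algorithm with budget $B$, possibly randomized and knowing all costs, errs with probability at most $\delta$ whenever $H\le h$. Then $B\ge(1-2\delta)\Psi(h)$.*

*Proof.* Take an admissible $x$ and relabel so that $x_1=x_2\ge\dots\ge x_n$. In the base instance $\hat\mu_j(t)=-j$ for all $j,t$, so config 1 is best and $H=0$.

For $k\ge2$, instance $k$ changes $\hat\mu_k(t)$ to $0$ for $t>x_k$. Its best config is $k$, and its hardness is $\sum_{j\le k}C_j(x_k)\le h$. Instance 1 changes $\hat\mu_1(t)$ to $-5/2$ for $t>x_1$. Its best config is 2, and its hardness is $C_1(x_1)+C_2(x_1)\le h$.

A run that queries config $k$ at most $x_k$ times is identical on the base instance and on instance $k$, so it errs on one of them. Such a run has probability at most $2\delta$. The expected spending on the base instance is therefore at least $(1-2\delta)\sum_kC_k(x_k+1)$. □

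**Lemma 2.4.** *Algorithm 1 spends at most $\Psi(h)$. It returns $i^*$ whenever $H\le h$.*

*Proof.* Let $x_i+1$ be the number of queries to config $i$. The configs with $x_i\ge t$ are those queried in round $t+1$, so $V(t)\le h$. At least two configs take part in the last round. Hence $x$ is admissible.

If $i^*$ is removed from $A$ in round $t$, then $\ell_i\ge t$ for every other $i\in A$, and so for $i^*$ too. This gives $H\ge\sum_{i\in A}C_i(t)>h$. □

**Corollary 2.5.** *For any cost curves, the smallest budget with which all instances of hardness at most $h$ can be solved is exactly $\Psi(h)$. Given $h$, knowing the costs in advance does not reduce it.*

We now determine how large $\Psi(h)/h$ can be.

**Definition 2.6.** *The costs have drift $\kappa\ge1$, with nominal costs $a_i>0$, if $a_i\le c_i(t)\le\kappa a_i$ for all $i,t$. Put $W=\sum_ia_i$ and $N=W/a_{\min}$. Let $\gamma=\gamma(\kappa)=1/\theta$, where $\theta\in(0,1]$ solves*
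$$(1-\theta)e^\theta=1-1/\kappa .$$

The equation is equivalent to $\int_0^\theta ye^y\,dy=1/\kappa$. So $\gamma$ is continuous and strictly increasing in $\kappa$, and $\gamma^2=\kappa\int_0^1ye^{\theta y}dy$. It follows that
$$\kappa/2\le\gamma^2\le\kappa,\qquad \gamma\sim\sqrt{\kappa/2}\ \text{ as }\kappa\to\infty. \tag{1}$$
For example, $\gamma(1)=1$, $\gamma(10)\approx2.55$ and $\gamma(100)\approx7.40$. With $u=e^{-\theta}$, the defining equation reads
$$(\kappa-1)u=\kappa(1-\theta). \tag{2}$$

The key step bounds the final cost of a config by its contribution to the load along the way.

**Lemma 2.7.** *Let $C$ be continuous and piecewise linear on $[0,T]$, with $C(0)=0$ and slopes in $[a,\kappa a]$. Then $C(T)\le\gamma\int_0^TC(t)\,dt/t$.*

*Proof.* Rescale so that $a=T=1$. Exchanging the order of integration gives
$$C(1)-\gamma\int_0^1\frac{C(t)}t\,dt=\int_0^1C'(s)(1+\gamma\ln s)\,ds .$$
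The weight $1+\gamma\ln s$ is negative below $u$ and positive above it. The right side is therefore largest when the slope is $1$ below $u$ and $\kappa$ above it. Its value is then $\kappa(1-\gamma)+(\kappa-1)\gamma u$, which is zero by (2). □

An admissible vector has $V(t)\le\min\{h,\kappa Wt\}$, and $V(t)=0$ for $t>h/a_{\min}$. Summing Lemma 2.7 over the configs gives
$$\sum_iC_i(x_i)\le\gamma\int_0^\infty\frac{V(t)}t\,dt\le\gamma h\,(1+\ln(\kappa N)). \tag{3}$$
For constant costs this is an overhead of $1+\ln N$, where the analysis of CASH gives $2e\ln N$ at its best expansion factor. If costs only fall, each $C_i$ is concave, so Lemma 2.7 and (3) hold with $1$ in place of $\gamma$. The factor $\gamma$ is thus due to rising prices.

In Appendix B we sharpen (3) and match it.

**Theorem 2.8.** *(a) For costs with drift $\kappa$,*
$$\Psi(h)\le\gamma h\,\big(\ln(1+N/\gamma)+4\big)+\kappa W .$$
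*(b) For all $n$, $\kappa$ and $h>0$, there are nondecreasing costs in $[1,\kappa]$ with $\Psi(h)\ge\gamma hL$, where*
$$L=\ln\frac{n+\kappa/\gamma}{1+\kappa/\gamma}\ \ge\ \ln(1+n/\gamma)-\ln3 .$$

For costs in $[1,\kappa]$ we have $N=n$. The optimal overhead, as $h\to\infty$, is therefore
$$\gamma\,\big(\ln(1+n/\gamma)+O(1)\big),$$
with an absolute constant in the $O(1)$. We also have $\Psi(h)\le n(h+\kappa)$ and $L\ge\ln(1+n/(6\gamma))$. Hence the overhead is $\Theta(\sqrt\kappa\,\ln(1+n/\sqrt\kappa))$ uniformly in $n$ and $\kappa$.

Informally, the square root arises as follows. Suppose each config becomes expensive for the last fraction $\epsilon$ of its run. A config rejected at fidelity $t$ has then cost about $\kappa\epsilon t$. Among $k$ survivors, only about $\epsilon k$ are in their expensive phase, so the load is about $kt(1+\kappa\epsilon^2/2)$. The adversary maximizes $\kappa\epsilon/(1+\kappa\epsilon^2/2)$, and the maximum is $\sqrt{\kappa/2}$.

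We close this section with the choice of the expansion factor $\eta$. For constant costs, the bound of Ivkin et al. (2021) is best at $\eta=e$. Under drift, the rungs must be much closer together. Say that an algorithm *has $S$ rungs* if, after every run, the configs can be split into $S$ groups so that query counts within a group differ by at most $S$. Any scheme with $S$ round-robin elimination phases qualifies.

**Theorem 2.9.** *For the costs of Theorem 2.8(b), a deterministic algorithm with $S$ rungs that is correct whenever $H\le h$ needs a budget of at least $\gamma^2hL^2/(2S)-\kappa nS$.*

Let $\kappa\le n$, so that $L=\Theta(\log n)$. Whatever cost estimates in $[1,\kappa]$ it is given, CASH has at most $\lceil\log_\eta(\kappa n)\rceil$ rungs. For fixed $\eta$ its overhead is therefore $\Omega(\kappa\log n)$. More generally, the optimal order requires $\Omega(\sqrt\kappa\log n)$ rungs. Appendix B shows that this many suffice, with $\eta=1+1/\sqrt\kappa$.

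## 3 STOCHASTIC MAB WITH ADVERSARIAL COSTS

The lower bound above uses learning curves that jump. We now show that the factor $\gamma$ remains when the rewards are i.i.d. Let the arms give independent $\mathcal N(\mu_i,1)$ rewards, with a unique best arm, and let $\hat\mu_i(t)$ be the mean of the first $t$ rewards. Costs lie in $[1,\kappa]$ and are fixed in advance. Let $\Delta_i$ be the gap of arm $i$, and assign the smallest gap to the best arm. The benchmark for error probability $\delta$ is
$$H(\mu,\delta)=\sum_iC_i(\tau_i),\qquad\tau_i=\big\lceil2\ln(1/\delta)/\Delta_i^2\big\rceil .$$
For unit costs this is $2\ln(1/\delta)\sum_i\Delta_i^{-2}$, up to rounding. An algorithm with budget $B$ *has overhead $\lambda$ below $\delta_0$* if it errs with probability at most $\delta$ for all $\mu$ and all $\delta\le\delta_0$ with $\lambda H(\mu,\delta)\le B$.

**Theorem 3.1.** *(a) For each $\epsilon\in(0,1]$ there is a constant $K=K(\epsilon)$ such that an algorithm given only $B,n,\kappa,\epsilon$ has overhead $(1+\kappa\epsilon)^2(\gamma\ln n+K\kappa)$ below $(3n)^{-K}$.*

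*(b) Let $0<\lambda<\gamma L$ and $\delta_0>0$. For every sufficiently large $B$ there are costs in $[1,\kappa]$ for which no algorithm has overhead $\lambda$ below $\delta_0$, even if it knows the costs.*

The proof is in Appendix C. For fixed $\kappa$ and small $\delta$, the optimal overhead is thus $(1+o(1))\gamma\ln n$ as $n\to\infty$. The case $\kappa=1$ is the leading constant found by Khair & Komiyama (2026).

What the lower bounds do require is a link between the cost curve of a config and its quality.

**Proposition 3.2.** *Fix any learning curves and any $n$ cost curves, with no bound on their drift. Assign the cost curves to the configs by a uniformly random permutation. Apart from the last query to each config, Algorithm 1 spends at most $h(1+\sum_{k=3}^n1/k)$ in expectation.*

*Proof.* Consider the rejection made when $|A|=k$. Condition on $A$, on the round $t$, and on the cost curves assigned outside $A$. All decisions so far depend on the cost curves inside $A$ only through their sum, so these curves are still uniformly permuted. The rejected config $w$ is determined by $A$ and $t$. Since $\sum_{i\in A}C_i(t-1)\le h$, we get $\mathbb E\,C_w(t-1)\le h/k$. Sum this over $k\ge3$, and add $h$ for the last two configs. □

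## 4 SUNK-COST REJECTS WITH UNKNOWN DRIFT

We return to adversarial learning curves. A user typically has a budget and an optimistic estimate $a_i$ of each cost, but does not know by what factor the costs will overrun. Converting the budget into a capacity seems to require that factor.

Algorithm 2 uses the largest overrun seen so far. The adversary may hide the drift until late, after the algorithm has spent money under too generous a capacity. Nevertheless the bound (3) survives with no loss.

```
Input: target budget B, nominal costs a_1, ..., a_n
Run Algorithm 1, resetting the capacity after the queries of each round t:
    κ_t = largest ratio c_i(s) / a_i among the queries made so far
    h   = B / ( γ(κ_t) · (1 + ln(κ_t N)) )
```

Algorithm 2: Sunk-Cost Rejects with unknown drift

**Theorem 4.1.** *For every $\kappa$ and all costs with drift $\kappa$, Algorithm 2 spends at most $B$ apart from the last query to each config. It returns $i^*$ whenever $B\ge\gamma(\kappa)(1+\ln(\kappa N))H$.*

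The proof is in Appendix B. The last queries cost at most $\kappa W$, so a hard budget is met by reserving a fraction of it that vanishes as the budget grows. For costs in $[1,\kappa]$, the overhead matches Theorem 2.8(b) to first order whenever $\ln\kappa=o(\ln n)$.

If nothing is known about the costs or the budget, one can try a geometric grid of capacities. Keeping the information between runs gives a guarantee for each collection of cost curves separately.

**Proposition 4.2.** *Run Algorithm 1 with $h=0,h_0,2h_0,4h_0,\dots$, where $h_0=\min_ic_i(1)$ is learned in the first run. Reuse all earlier queries, and recommend the output of the last completed run. For arbitrary cost curves, the recommendation is correct at every budget $B\ge\Psi(4H)$.*

*Proof.* If $H=0$, the first run suffices. Otherwise $H\ge h_0$, and the capacities up to the first one that reaches $H$ sum to less than $4H$. The coordinatewise maximum of admissible vectors is admissible for the sum of their capacities. These runs therefore cost at most $\Psi(4H)$ in total. The last of them, and every later run, is correct by Lemma 2.4. □

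## 5 CONCLUSION

Prices that differ across configs affect the overhead only through a logarithm. Prices that rise within a config can multiply it by $\gamma(\kappa)\sim\sqrt{\kappa/2}$, for both adversarial and Gaussian rewards. Capping the money sunk into the survivors is exactly minimax optimal, while a fixed expansion factor loses a further factor of order $\sqrt\kappa$. We do not know whether the factor 4 in Proposition 4.2 is optimal, and Theorem 3.1 does not cover constant error probabilities.

## APPENDIX

## A RELATED WORK

**Adversarial best arm identification.** Jamieson & Talwalkar (2016) introduced the model and analyzed in it the Sequential Halving algorithm of Karnin et al. (2013). They also suggested doubling with reuse of past work, the device behind Proposition 4.2. The closest work to ours is Ivkin et al. (2021), from which we take the benchmark and the idea of measuring a survivor set by its cost. Their costs are constant in time, and their bounds leave a logarithmic gap.

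**Successive Rejects.** Removing the worst survivor one arm at a time is due to Audibert et al. (2010). Algorithm 1 differs in when it rejects. Lower bounds that promote one arm of a base instance appear in Carpentier & Locatelli (2016), and Lemma 2.3 is a deterministic relative of that argument. For Gaussian arms with unit costs, Khair & Komiyama (2026) obtain the sharp leading constant. They spend more on the last few survivors and prove their lower bound with a hierarchy of alternatives. Appendix C uses both ideas.

**Costs in pure exploration.** Kanarios et al. (2024) study arm-dependent costs at fixed confidence. Li & Cheung (2024) study fixed resource budgets and show that random consumption can be harder than deterministic consumption. In both works, the cost distribution of an arm is the same at every pull. In Poiani et al. (2024), the cost depends on the fidelity and is common to all arms. Klein et al. (2017) model cost as a joint function of config and fidelity, without a worst-case guarantee.

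## B PROOFS FOR THE NON-STOCHASTIC SETTING

**Proof of Theorem 2.8(a).** Let $x$ be admissible. Since $\sum_ic_i(x_i+1)\le\kappa W$, it suffices to bound $\sum_iC_i(x_i)$, and we may assume $h>0$. Put $t_0=h/W$ and $t_1=h/(\gamma a_{\min})$.

A config with $x_i>t_1$ contributes at least $h/\gamma$ to $V(t_1)$, so there are at most $\gamma$ such configs. Each has $C_i(x_i)\le h$. Together they cost at most $\gamma h$.

For any other config, apply Lemma 2.7 to the curve that has slope $a_i$ for a time $t_0$ and then follows the slopes of $C_i$ for a time $x_i$. This gives
$$C_i(x_i)\le\gamma\left(a_it_0+\int_0^{x_i}\frac{a_it_0}{t+t_0}\,dt+\int_0^{x_i}\frac{C_i(t)}{t+t_0}\,dt\right).$$
We sum the three terms in parentheses over these configs. The first terms sum to at most $h$. Since $\sum_{i:x_i\ge t}a_i\le\min\{W,h/t\}$, the second terms sum to at most
$$t_0\int_0^\infty\frac{\min\{W,h/t\}}{t+t_0}\,dt=2h\ln2 .$$
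The third terms sum to at most $\int_0^{t_1}h\,dt/(t+t_0)=h\ln(1+N/\gamma)$. The claim follows from $2+2\ln2<4$. □

**Proof of Theorem 2.8(b).** Let $g=\kappa\theta$, which lies in $[\gamma,2\gamma]$ by (1). Define
$$y_k=k-1+g,\qquad T_k=\frac{\gamma^2h}{\kappa y_k},\qquad F_k(t)=t+(\kappa-1)(t-uT_k)_+ .$$
Set $c_k(t)=F_k(t)-F_k(t-1)$. These costs are nondecreasing and lie in $[1,\kappa]$, and $C_k=F_k$ at the integers. By (2),
$$F_k(t)=\kappa\big(t-(1-\theta)T_k\big)\ \text{ for }t\ge T_k,\qquad F_k(T_k)=\gamma h/y_k. \tag{4}$$

We claim that for every $k$,
$$\sum_{j\le k}F_j(T_k)\le h. \tag{5}$$
The left side equals $T_k\big[k+(\kappa-1)\sum_{j\le k}\phi(y_j)\big]$, where $\phi(y)=(1-uy_k/y)_+$. As $\phi$ is nonnegative and nondecreasing,
$$\sum_{j\le k}\phi(y_j)\le\phi(y_k)+\int_0^{y_k}\phi(y)\,dy=(1-u)+y_k(1-u-u\theta).$$
By (2), $(\kappa-1)(1-u)=g-1$ and $(\kappa-1)(1-u-u\theta)=g\theta-1$. The bracket is therefore at most
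$$k+g-1+y_k(g\theta-1)=\kappa\theta^2y_k=h/T_k,$$
which proves (5).

Let $x_k=\lfloor T_k\rfloor$ for $k\ge2$, and let $x_1=x_2$. For integer $t$, the set $\{i:x_i\ge t\}$ is either empty or equal to $\{1,\dots,k\}$ with $t\le T_k$. So $x$ is admissible by (5), and
$$\Psi(h)\ge\sum_{k=2}^nF_k(T_k)=\gamma h\sum_{k=2}^n\frac1{y_k}\ge\gamma h\ln\frac{y_{n+1}}{y_2}=\gamma hL. \tag{6}$$
Finally, $y_{n+1}\ge n+\gamma$ and $y_2\le3\gamma$ give the stated bound on $L$. □

**Proof of Theorem 2.9.** Apply the proof of Lemma 2.3 with $\delta=0$ to the vector $x$ just constructed. On the base instance, each config $k\ge2$ receives at least $x_k+1\ge T_k$ queries.

Restrict the groups to $\{2,\dots,n\}$ and list their smallest indices as $2=k_1<\dots<k_p$, where $p\le S$. Put $k_{p+1}=n+1$. A config $k$ with $k_j\le k<k_{j+1}$ belongs to a group whose smallest index is at most $k_j$. It therefore receives at least $T_{k_j}-S$ queries. By (4), it costs at least
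$$\gamma^2h\left(\frac1{y_{k_j}}-\frac{1-\theta}{y_k}\right)-\kappa S .$$
Since $\theta y_k\ge\theta g\ge1$, we have $(1-\theta)/y_k\le1/(y_k+1)\le\ln(y_{k+1}/y_k)$.

Let $r_j=y_{k_{j+1}}/y_{k_j}$. Summed over $k_j\le k<k_{j+1}$, the terms in parentheses give at least $r_j-1-\ln r_j\ge\frac12\ln^2r_j$. As $\sum_j\ln r_j=L$, the Cauchy–Schwarz inequality gives $\sum_j\ln^2r_j\ge L^2/S$. □

**A matching number of rungs.** Take costs in $[1,\kappa]$, and let Algorithm 1 reject only at the checkpoints $s_1=1$, $s_{j+1}=\lfloor\eta s_j\rfloor+1$. The proof of correctness is unchanged. Let $x_i$ be the last checkpoint after which config $i$ is queried again, or $0$ if there is none. Then $x$ is admissible, its $k$-th largest entry is at most $h/k$, and config $i$ receives at most $\eta x_i+1$ queries. The spending is thus at most
$$\Psi(h)+\kappa(\eta-1)h(1+\ln n).$$
Rejections occur only at fidelities between $h/(\kappa n)$ and $\eta h+1$. For $\eta=1+1/\sqrt\kappa$, $\kappa\le n$ and large $h$, both the overhead and the number of rungs are $O(\sqrt\kappa\log n)$.

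**Proof of Theorem 4.1.** Since $\kappa_t\le\kappa$, the condition on $B$ makes every capacity at least $H$. Correctness follows as in Lemma 2.4.

For the spending, let $x_i+1$ be the number of queries to config $i$, let $V$ be the load of $x$, and let $X=\max_ix_i$. We may assume $X\ge1$. For real $t\in(0,X]$ put $\gamma_t=\gamma(\kappa_{\lceil t\rceil})$.

*Step 1: Lemma 2.7 with a growing constant.* For $C=C_i$ and $T=x_i\ge1$, we claim that
$$C(T)\le\int_0^T\gamma_t\frac{C(t)}t\,dt+\sum_{t=1}^{T-1}(\gamma_{t+1}-\gamma_t)C(t). \tag{7}$$
Summation by parts turns the right side into
$$\gamma_TC(T)+\int_0^T\gamma_t\big(C(t)/t-C'(t)\big)\,dt .$$
The weight $\gamma_t$ is nonnegative and nondecreasing. By the second mean value theorem, the integral equals $\gamma_T\int_\sigma^T(C(t)/t-C'(t))\,dt$ for some $\sigma\in[0,T]$. So the right side of (7) equals
$$\gamma_T\Big(C(\sigma)+\int_\sigma^T\frac{C(t)}t\,dt\Big)=\gamma_T\int_0^T\frac{\tilde C(t)}t\,dt,$$
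where $\tilde C$ is $C$ with its part on $[0,\sigma]$ replaced by the chord. The slopes of $\tilde C$ lie in $[a_i,\kappa_Ta_i]$, so Lemma 2.7 proves (7).

*Step 2: a change of variables.* Substitute $z=\gamma_tt$ and put $Z=\gamma_XX$. At an integer $t<X$, this map skips the interval $(\gamma_tt,\gamma_{t+1}t]$. Let $t(z)$ be its inverse, extended to be constant on each skipped interval.

Put $f(z)=V(t(z))/t(z)$. On the skipped intervals, use $\sum_{i:x_i>t}C_i(t)$ in place of $V(t)$. Summing (7) over the configs gives
$$\sum_iC_i(x_i)\le\int_0^Zf(z)\,dz .$$

Define $\bar\kappa(z)$ by $\gamma(\bar\kappa(z))=z/t(z)$. This function is continuous and nondecreasing. It equals $\kappa_{\lceil t(z)\rceil}$ off the skipped intervals, and it rises from $\kappa_t$ to $\kappa_{t+1}$ on them. With $b(z)=B/(1+\ln(\bar\kappa(z)N))$, we have
$$a_{\min}\le f(z)\le W\bar\kappa(z),\qquad zf(z)\le b(z). \tag{8}$$
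The first two bounds hold because the sum defining $f$ is nonempty, and every cost in it lies between $a_i$ and $\kappa_{\lceil t(z)\rceil}a_i$. The last is the capacity constraint of round $\lceil t(z)\rceil$. On a skipped interval it follows from the constraint of round $t+1$, since there $\bar\kappa(z)\le\kappa_{t+1}$.

*Step 3: integration.* If $W\bar\kappa(Z)Z\le b(Z)$, the integral is at most $b(Z)\le B$. Otherwise, by continuity, some $z_0\in(0,Z)$ satisfies $W\bar\kappa(z_0)z_0=b(z_0)$. As $b$ is nonincreasing, (8) gives $Z\le b(z_0)/a_{\min}=\bar\kappa(z_0)Nz_0$. Hence
$$\int_0^Zf(z)\,dz\le b(z_0)+b(z_0)\ln(Z/z_0)\le b(z_0)\big(1+\ln(\bar\kappa(z_0)N)\big)=B. \qquad\square$$

## C PROOF FOR THE STOCHASTIC SETTING

**Proof of Theorem 3.1(a).** Set
$$\xi=\epsilon/8,\qquad q=\lceil2/\xi^2\rceil,\qquad k_0=\lceil q(1+1/\epsilon)\rceil,\qquad K=6+3k_0 .$$
Run Algorithm 1 with $h=B/(\gamma\ln n+K\kappa)$, and interrupt it as soon as $|A|\le k_0$. Bring each remaining arm to $t^*=\lceil2h\rceil$ queries, and return the one with the largest mean.

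Fix $\mu$ and $\delta$ as in the definition of overhead, and let arm 1 be best. Then $h\ge(1+\kappa\epsilon)^2H(\mu,\delta)\ge n$. The first stage gives no arm more than $h+1\le t^*$ queries. By Theorem 2.8(a), the total cost is at most
$$\gamma h(\ln n+5)+\kappa n+3k_0\kappa h\le B .$$

Ville's inequality for the Gaussian exponential martingale gives, for $s,z>0$,
$$\mathbb P[\exists t\ge s:\hat\mu_i(t)-\mu_i\ge z]\le e^{-sz^2/2},$$
and the same bound holds for downward deviations. Call an arm $j\ne1$ *lucky* if $\hat\mu_j(t)\ge\mu_j+\xi\Delta_j$ for some $t\ge\tau_j$. Arms are lucky independently, each with probability at most $\delta^{\xi^2}$. Consider three bad events.

1. For some $j\neq1$ and some $t\ge(1+\epsilon)\tau_j$, we have $\hat\mu_1(t)\le\mu_1-(1-\xi)\Delta_j$. Since $(1+\epsilon)(1-\xi)^2\ge1+\epsilon/2$, this has probability at most $n\delta^{1+\epsilon/2}$.
2. At least $q$ arms are lucky. This has probability at most $n^q\delta^2$.
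3. For some $j\ne1$, we have $\hat\mu_j(t^*)\ge\hat\mu_1(t^*)$. Since $t^*\ge2H(\mu,\delta)\ge4\tau_1$, this has probability at most $ne^{-t^*\Delta_1^2/4}\le n\delta^2$.

As $K\ge q\ge2/\epsilon$ and $\delta\le(3n)^{-K}$, each of these probabilities is at most $\delta/3$.

Suppose no bad event occurs, but arm 1 is rejected in round $t$ from a set $A$ with $|A|>k_0$. Let $A'$ consist of the suboptimal arms in $A$ that are not lucky. Then $|A\setminus A'|\le q\le\epsilon|A'|$. Every $C_j(t)$ lies in $[t,\kappa t]$, so
$$\sum_{j\in A}C_j(t)\le(1+\kappa\epsilon)\sum_{j\in A'}C_j(t).$$
Each $j\in A'$ has $t<(1+\epsilon)\tau_j$, since otherwise $\hat\mu_j(t)<\mu_j+\xi\Delta_j<\hat\mu_1(t)$. Hence $C_j(t)\le(1+\kappa\epsilon)C_j(\tau_j)$. The total spent on $A$ is therefore at most $(1+\kappa\epsilon)^2H(\mu,\delta)\le h$, which contradicts the rejection. So arm 1 reaches the final comparison, and it wins there. □

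**Proof of Theorem 3.1(b).** We use the following consequence of Lemma 1 of Kaufmann et al. (2016). Suppose two unit-variance Gaussian instances differ only in the mean of arm $k$, by an amount $D$. Let $Q_k$ be the number of queries to that arm. Then every event $E$ determined by the run satisfies
$$\mathbb E[Q_k]\,D^2/2\ge\mathbb P[E]\ln(1/\mathbb P'[E])-\ln2, \tag{9}$$
where $\mathbb E,\mathbb P$ refer to the first instance and $\mathbb P'$ to the second.

Let $M\ge2$ be large, and define $h$ by
$$B=\lambda\big(h+n\kappa(h/M^2+1)\big).$$
Take the costs of Theorem 2.8(b) for this $h$, and note that $T_k\le h$. Put $\Lambda_k=T_kM^{4k+2}/(2h)$. This quantity does not depend on $h$, and it tends to infinity with $M$. We may therefore assume that $e^{-M}$ and all $e^{-\Lambda_k}$ are at most $\delta_0$. Suppose an algorithm has overhead $\lambda$ below $\delta_0$.

The base instance has means $\mu_j=-M^{2j}/\sqrt h$. All its gaps are at least $M^3/\sqrt h$. At $\delta=e^{-M}$ every $\tau_j$ is at most $h/M^2+1$, so the benchmark is at most $B/\lambda$. The algorithm thus returns arm 1 with probability at least $1-e^{-M}$.

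For $k\ge2$, instance $k$ raises the mean of arm $k$ to $M^{2k+1}/\sqrt h$. All its gaps are at least $M^{2k+1}/\sqrt h$, and those of the arms $j>k$ are at least $M^{2k+2}/\sqrt h$. At $\delta=e^{-\Lambda_k}$ we get $\tau_j\le T_k+1$ for $j\le k$, and $\tau_j\le h/M^2+1$ for $j>k$. By (5), the benchmark is again at most $B/\lambda$. On this instance the algorithm returns arm 1 with probability at most $e^{-\Lambda_k}$.

Apply (9) to the event that arm 1 is returned. Here $D^2/2=(1+1/M)^2\Lambda_k/T_k$, so on the base instance
$$\mathbb E[Q_k]\ge\frac{1-e^{-M}-(\ln2)/\Lambda_k}{(1+1/M)^2}\,T_k\ge(1-\zeta)T_k ,$$
where $\zeta$ does not depend on $h$ or $k$ and tends to $0$ as $M\to\infty$.

Each $F_k$ is increasing, convex and $\kappa$-Lipschitz. Jensen's inequality and (6) give
$$B\ge\sum_{k=2}^nF_k(\mathbb E[Q_k])\ge\gamma hL-n\kappa\zeta h .$$
Dividing by $h$,
$$\lambda\,(1+n\kappa/M^2+n\kappa/h)\ge\gamma L-n\kappa\zeta .$$
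Since $\lambda<\gamma L$, this fails once $M$, and then $B$, is large enough. □
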